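# A Minimal Control Family and the Minimal Dimension for Monotone Universal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension at least two, affine vector fields and the ReLU field generate flow maps that approximate every orientation-preserving (OP) diffeomorphism on compact sets. We ask what remains of this universal approximation property (UAP) when the system must preserve the coordinatewise order at all times. We give a finite family of order-preserving fields, with $\pm\mathrm{ReLU}$ as its only nonlinear members, that approximates every cooperative flow in every dimension. It approximates all monotone OP diffeomorphisms of $\mathbb R^d$ exactly when $d\le2$. Our main result determines the cost of full universality to within one coordinate. State dimension $n+m-1$ suffices for all continuous monotone maps from $\mathbb R^n$ to $\mathbb R^m$, and no cooperative control family succeeds below dimension $n+m-2$, even in $L^1$. We also show that deep networks with nonnegative weights have minimum width $(2-o(1))n$ for monotone maps of $\mathbb R^n$.

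## I. Introduction

Universal approximation theorems describe which targets an architecture can learn. For deep residual models, the question is which maps can be approached by composing the flows of a given control family [4], [5].

Duan and Cai [1] proved that, for $d\ge2$, the affine fields together with ReLU suffice for all OP diffeomorphisms of $\mathbb R^d$. They later replaced ReLU by other coordinatewise nonlinearities [2], and Cai and Tai [3] characterized all locally Lipschitz fields that can take its place. In these systems, continuous maps of $\mathbb R^n$, $n\geq 2$, can be approximated in $L^p$ without extra state variables. Likewise, leaky-ReLU networks from $\mathbb R^n$ to $\mathbb R^m$ need only width $\max(n,m,2)$ in $L^p$ [6].

Our starting point is the finite family that appears in the discussion of minimality in [1]:
$$\mathcal F_2^*=\{x\mapsto E_{ij}x,\ x\mapsto e_i : 1\le i,j\le d\}\cup\{\pm\mathrm{ReLU}\},$$
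where $E_{ij}$ are the matrix units. Each of its fields preserves the coordinatewise order when run forward in time. The natural targets of such a family are therefore the monotone maps.

Order-preserving systems are a classical subject [7], and models that are monotone by construction are widely used in learning. Monotone networks of unrestricted width are universal for suitable activations [8], [9], [10], whereas ReLU alone has strong limitations [11]. Approximation of increasing functions by one-dimensional flows is treated in [4]. Monotone targets in higher dimension are treated in [5], using weights of both signs. To our knowledge, the state dimension or width required under the order constraint has not been determined. We study the following question: *how simple can an order-preserving control system be, and how many state variables must it have, if it is to approximate every monotone map?*

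The paper makes three contributions.

1. Adding two affine fields to $\mathcal F_2^*$ gives a family as expressive as all cooperative fields together (Theorem 1). It reaches all monotone OP diffeomorphisms only for $d\le2$ (Theorem 2).
2. The minimal state dimension for monotone maps $\mathbb R^n\to\mathbb R^m$ is $n+m-2$ or $n+m-1$, in the uniform norm and in every $L^p$ norm (Theorem 3).
3. An asymptotically equal lower bound holds for networks with nonnegative weights and arbitrary nondecreasing activations (Theorem 4).

Section II states the results, and Section III proves them. Sections IV and V contain remarks and a summary. Two finite verifications are deferred to the Appendix.

## II. Notations and main results

### A. Universal approximation property

We write $x\le x'$ if $x_i\le x_i'$ for all $i$. A map is *monotone* if it preserves this order. The vector of ones is $\mathbf 1$, and $x_+=\mathrm{ReLU}(x)$.

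A hypothesis space has the *$C$-UAP* for a class of maps if it approximates each of them uniformly on every compact set. Our positive results use this norm. Our negative results hold in $L^1$, and hence in every $L^p$, because of the following observation.

**Proposition 1.** If monotone maps $G_k$ converge in $L^1$ on a cube to a continuous map $F$, then $G_k(x)\to F(x)$ at every interior point.

*Proof.* The value $G_k(x)$ lies between the averages of $G_k$ over $x-[0,\delta]^n$ and $x+[0,\delta]^n$. Let $k\to\infty$ and then $\delta\to0$. ∎

### B. Cooperative control families and monotone networks

Let $\phi_f^t$ be the flow of a Lipschitz field $f$. As in [1], the hypothesis space $\mathcal H(\mathcal F)$ consists of the finite compositions of maps $\phi_f^t$ with $f\in\mathcal F$ and $t\ge0$.

A field is *cooperative* if $f_i$ is nondecreasing in $x_j$ whenever $j\ne i$. Let $\mathcal C_d$ be the set of Lipschitz cooperative fields on $\mathbb R^d$. By the Kamke comparison theorem [7, Ch. 3], all maps in $\mathcal H(\mathcal C_d)$ are monotone. Our control family is
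$$\mathcal M=\mathcal F_2^*\cup\{x\mapsto-x,\ x\mapsto-\mathbf 1\}\subset\mathcal C_d .$$

For $d\ge\max(n,m)$, let $\pi$ select the last $m$ coordinates of $\mathbb R^d$, and put
$$\mathcal H_{n,m}(\mathcal F)=\{x\in\mathbb R^n\mapsto\pi\Phi(x,0) : \Phi\in\mathcal H(\mathcal F)\}.$$

A *monotone network* is a layered network in which each neuron has the form $\sigma(\sum_lW_ly_l+b)$. Here the $y_l$ are the neurons of the preceding layer, $W_l\ge0$, and $\sigma$ is any nondecreasing function, which may depend on the neuron. The *width* is the largest size of a hidden layer. The depth is unrestricted.

### C. Main results

**Theorem 1.** For every $d\ge1$, the space $\mathcal H(\mathcal M)$ has the $C$-UAP for $\mathcal H(\mathcal C_d)$. This fails if either of $\pm\mathrm{ReLU}$ is removed, even if all cooperative affine fields are added.

Thus no other cooperative field can enlarge the closure of $\mathcal H(\mathcal M)$. This closure may still miss monotone diffeomorphisms.

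**Theorem 2.** The space $\mathcal H(\mathcal M)$ has the $C$-UAP for the monotone OP $C^1$ diffeomorphisms of $\mathbb R^d$ if and only if $d\le2$.

Extra state variables remove the obstruction, but almost one variable per input and one per output is needed.

**Theorem 3.** Let $d\ge\max(n,m)$.

1. If $d\ge n+m-1$, then $\mathcal H_{n,m}(\mathcal M)$ has the $C$-UAP for all continuous monotone maps $\mathbb R^n\to\mathbb R^m$.
2. If $d\le n+m-3$, there is a piecewise linear monotone map $F:[0,2]^n\to\mathbb R^m$ outside the $L^1$ closure of $\mathcal H_{n,m}(\mathcal C_d)$.

A network layer can change all coordinates at once, so networks need a separate lower bound.

**Theorem 4.** Let $u=8(n+m)^{11/12}$, and suppose that $n,m\ge u$. There is a piecewise linear monotone map $F:[-1,2]^n\to\mathbb R^m$ outside the $L^1$ closure of the monotone networks of width at most $n+m-2u$.

Members of $\mathcal H_{n,m}(\mathcal M)$ are monotone leaky-ReLU networks of width $d$. Theorems 3 and 4 therefore give minimum width $(2-o(1))n$ when $m=n$.

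## III. Theorem proofs

### A. Candidate flow maps

Let $\overline{\mathcal H}$ be the closure of $\mathcal H(\mathcal M)$ under locally uniform convergence. Its members are continuous and monotone, and it is closed under composition. We write $x_i\leftarrow h(x)$ for the map that replaces coordinate $i$ by $h(x)$ and keeps the others.

**Lemma 1.** Let $g:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Then $x_i\leftarrow g(x_i)$ belongs to $\overline{\mathcal H}$, and so does $x_i\leftarrow x_i+g(x_j)$ for $j\ne i$.

*Proof.* The space $\mathcal H(\mathcal M)$ contains all translations and all positive diagonal matrices. Given a compact set, translate it so that $x_i$ decreases by $c$ and all other coordinates become negative. Run $\pm\mathrm{ReLU}$ for time $t$ and translate back. On the compact set this gives
$$x_i\leftarrow x_i+(e^{\pm t}-1)(x_i-c)_+ .$$
These functions and the increasing affine functions generate all increasing piecewise linear bijections of the line. Taking limits proves the first claim.

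For the second, put $\gamma(s)=g(s)+\varepsilon s$. Apply $\gamma$ to $x_j$, run $E_{ij}x$ for time one, and apply $\gamma^{-1}$ to $x_j$. Then let $\varepsilon\to0$. ∎

The flow of $E_{ij}x$ cannot be reversed in $\overline{\mathcal H}$ when $i\neq j$, so the usual commutator construction is unavailable. We obtain interactions of many variables by using the fractional part of one coordinate as a counter.

**Lemma 2.** Let $S\subset\mathbb R^d$ be finite and let $h:S\to\mathbb R$ be monotone. Some $\Theta\in\overline{\mathcal H}$ changes only the first coordinate and satisfies $\Theta_1=h$ on $S$.

*Proof.* Lemma 1 settles $d=1$. Let $d\ge2$ and write $x=(x_1,x')$. By applying increasing functions at the beginning and at the end, we may assume that on $S$ the values of $x_1$ are negative integers and those of $h$ are positive integers.

Let $y(x)$ be the current first coordinate of the point that started at $x\in S$. We keep $y$ integer valued and maintain
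$$y(x)\le h(x),\qquad \big(y(x)\le y(z),\ x'\le z'\big)\Longrightarrow h(x)\le h(z). \tag{1}$$
Both conditions hold initially. If $y\ne h$, choose $v\in S$ with $y(v)<h(v)$ and with $k=y(v)$ as large as possible. We raise by one exactly those points with $y(x)=k$ and $x'\ge v'$.

To realize this step, choose continuous nondecreasing functions $g_j$, $j\geq2$, such that on $S$ we have $g_j(x_j)=1/d$ if $x_j\ge v_j$, and $g_j(x_j)=0$ otherwise. On $\frac1d\mathbb Z$ let $\psi(s)=\lfloor s\rfloor$, except that $\psi(k+\frac{d-1}d)=k+1$, and interpolate linearly. The required step is
$$x_1\leftarrow\psi\Big(x_1+\sum_{j\ge2}g_j(x_j)\Big),$$
which lies in $\overline{\mathcal H}$ by Lemma 1.

By (1), every raised point $z$ satisfies $h(z)\ge h(v)\ge k+1$, so the first condition persists. A new inequality $y(x)\le y(z)$ appears only if $z$ was raised and $x$ already had value $k+1$. The choice of $k$ then gives $h(x)=k+1\le h(z)$, so the second condition persists too. Since $\sum_S(h-y)$ decreases at each step, the process ends with $y=h$. ∎

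As in [5], monotonicity lets us pass from a finite grid to a compact set.

**Lemma 3.** Let $h$ be a continuous monotone function on a compact set $K\subset\mathbb R^d$. On $K$, the map $x_i\leftarrow h(x)$ is a uniform limit of members of $\mathcal H(\mathcal M)$.

*Proof.* By symmetry take $i=1$. The functions
$$h_L(x)=\max_{z\in K}\big(h(z)-L\|(z-x)_+\|_\infty\big)$$
are monotone and $L$-Lipschitz on $\mathbb R^d$. As $L\to\infty$, they decrease on $K$ to $\max\{h(z):z\in K,\ z\le x\}=h(x)$. The convergence is uniform by Dini's theorem.

Apply Lemma 2 to $h_L$ on a grid of mesh $\delta$ covering $K$. If $x^-\le x\le x^+$ are the extreme corners of a grid cell containing $x$, then $\Theta_1(x)$ and $h_L(x)$ both lie in $[h_L(x^-),h_L(x^+)]$. They therefore differ by at most $L\delta$. ∎

### B. Tests and recoloring

A *test* is a pair $c=(a_c,b_c)$ of points of $\mathbb R^n$. A function $y$ *detects* it if $y(a_c)>y(b_c)$. Two tests *conflict* if $a_c\le b_{c'}$ and $a_{c'}\le b_c$. A monotone function cannot detect both, since that would give
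$$y(a_c)>y(b_c)\ge y(a_{c'})>y(b_{c'})\ge y(a_c).$$
A *coloring* assigns an index in $\{1,\dots,d\}$ to each test, with different indices for conflicting tests. This construction comes from the dimension theory of partial orders [12]. We apply it at every time along a flow.

**Lemma 4.** Fix finitely many tests and $\Phi\in\mathcal H(\mathcal C_d)$. Suppose that each test $c$ is detected by coordinate $\chi(c)$ of $(x,0)$ and by coordinate $\chi'(c)$ of $\Phi(x,0)$. Then $\chi$ and $\chi'$ are joined by a finite sequence of colorings in which each step changes the color of one test.

*Proof.* Let $y(t,x)$, $0\le t\le\tau$, be the trajectory from $(x,0)$ to $\Phi(x,0)$. We may assume $\tau>0$ by using the zero field. If no coordinate detects $c$ at time $t$, then $y(t,a_c)\le y(t,b_c)$. This inequality persists until time $\tau$, contrary to the hypothesis.

Hence the relatively open sets $U_{c,k}=\{t:y_k(t,\cdot)\text{ detects }c\}$ cover $[0,\tau]$ for each $c$. By compactness we can select a detecting coordinate that starts at $\chi(c)$, ends at $\chi'(c)$, and switches finitely often, each time inside the overlap of the two sets involved. Since the overlaps are open, all switching times of all tests can be made distinct. The selection is a coloring at every time, because each $y_k(t,\cdot)$ is monotone. ∎

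### C. Proof of Theorem 1

Let $f\in\mathcal C_d$ have Lipschitz constant $L$. If $L\Delta t\le1$, the function $x_i+\Delta t f_i(x)$ is monotone. By Lemma 3, the Euler step $x_i\leftarrow x_i+\Delta t f_i(x)$ belongs to $\overline{\mathcal H}$. Applying these steps cyclically, for $k$ rounds with $\Delta t=\tau/k$, gives maps that converge locally uniformly to $\phi_f^\tau$ [1, Lemma 5]. Thus $\mathcal H(\mathcal C_d)\subset\overline{\mathcal H}$.

The flows of cooperative affine fields and of $\mathrm{ReLU}$ are monotone and have convex components. Compositions and limits retain both properties. The flow of $-\mathrm{ReLU}$ has the nonconvex components $\min(x_i,e^{-t}x_i)$, so it cannot be approximated in this way. The argument for the other sign uses concavity. ∎

### D. Proof of Theorem 2

The case $d=1$ follows from Lemma 1.

Let $d=2$ and let $\Psi$ be a monotone OP diffeomorphism. Its Jacobian has nonnegative entries and positive determinant, so $\partial_1\Psi_1>0$. The map $G(x)=(\Psi_1(x),x_2)$ is therefore a diffeomorphism onto its image, and it lies in $\overline{\mathcal H}$ by Lemma 3. The function $h=\Psi_2\circ G^{-1}$ satisfies
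$$(\partial_1h)\circ G=\frac{\partial_1\Psi_2}{\partial_1\Psi_1}\ge0,\qquad(\partial_2h)\circ G=\frac{\det D\Psi}{\partial_1\Psi_1}>0 .$$

For $K=[-R,R]^2$ we have $G(K)=\{y:|y_2|\le R,\ l(y_2)\le y_1\le r(y_2)\}$, with $l$ and $r$ nondecreasing. Two points $y\le y'$ of $G(K)$ are joined inside it by a nondecreasing Lipschitz path: follow $s\mapsto(\max(y_1,l(s)),s)$ for $y_2\le s\le y_2'$, then move horizontally. Hence $h$ is monotone on $G(K)$. Since $\Psi$ is $G$ followed by $y_2\leftarrow h(y)$, Lemma 3 gives the approximation on $K$.

Let $d\ge3$ and let $P$ permute the first three coordinates cyclically. It is monotone and OP. The $d$ tests $(e_i,\mathbf 1-e_i)$ conflict pairwise, so every coloring uses all $d$ colors and no single test can change color. By Lemma 4, a sufficiently good approximation of $P$ would join the identity coloring to a different permutation. This is impossible. ∎

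### E. Proof of Theorem 3

For the first part, write $F_j(x_1,\dots,x_n)$ into coordinate $d-m+j$, in the order $j=m,\dots,1$. Only the last step can overwrite an input. Each step lies in $\overline{\mathcal H}$ by Lemma 3.

For the second part, note that $n,m\ge3$. The count below is modeled on the fact that recoloring the product graph $K_k\times K_k$ from rows to columns requires $2k-1$ colors [13]. The difficulty is that conflicts must come from the order of $\mathbb R^n$. We obtain them from trees of nested boxes, in the spirit of Burling's construction [14], and arrange the trees in a closed cycle.

All boxes are closed and parallel to the axes. A box $B'$ is *beyond* $B$ if, in some coordinate, the side of $B'$ lies strictly to the right of the side of $B$. This relation passes to subboxes.

**Lemma 5.** There are boxes $Q_r(t,j)\subset(0,1)^3$ with nonempty interior, indexed by $r\in\mathbb Z/6$ and distinct $t,j\in\{1,\dots,m\}$, and a coordinate axis for each $r$, with the following properties. Here a *slice* of $Q_r(t,j)$ is a subbox obtained by shortening only its side along the axis of $r$.

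- **(B1)** For fixed $r,t$, the boxes $Q_r(t,j)$ have a common point, and they have the same side $I_{r,t}$ along the axis of $r$.
- **(B2)** Every slice of $Q_r(t,j)$ meets every slice of every $Q_{r+1}(j,j')$.
- **(B3)** For fixed $j$, the boxes $Q_r(t,j)$ can be listed so that each is beyond all earlier ones.

The boxes are written down in the Appendix. Put $\nu=n-1$.

*Step 1: Trees of boxes.* Fix $(r,t)$. Choose $\nu$ disjoint subintervals of $I_{r,t}$, then $\nu$ disjoint subintervals of each of them, and continue for $m-1$ generations. Index these intervals by words $\omega$ in the letters $1,\dots,\nu$. List $\{1,\dots,m\}\setminus\{t\}$ as $j_1,\dots,j_{m-1}$.

To a word $\omega$ of length $k$, attach the slice of $Q_r(t,j_k)$ whose shortened side is the interval of $\omega$. The *class* of this box is $j_k$, and its *label* is the last letter of $\omega$. The $\nu$ boxes whose words differ only in the last letter form a *group*. We call this collection of boxes the tree $(r,t)$. By (B1), every box in it meets all its descendants.

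*Step 2: Tests.* To a box with lower corner $\xi$, upper corner $\eta$ and label $i$, attach the test $(a,b)$ given by

| | coordinate $i$ | other coordinates $l\le\nu$ | coordinate $n$ |
|---|---|---|---|
| $a$ | $1+\xi_1$ | $\xi_2$ | $\xi_3$ |
| $b$ | $\eta_2$ | $1+\eta_1$ | $\eta_3$ |

Both points lie in $(0,2)^n$, and the input $x_i$ detects the test. Comparing coordinates gives, for any two tests,
$$a\le b'\iff i\ne i'\ \text{ and }\ \xi\le\eta'. \tag{2}$$
In particular, tests with different labels and intersecting boxes conflict.

*Step 3: The target.* Fix a class $j$. Its boxes inside any one $Q_r(t,j)$ are disjoint slices. By (B3), we can therefore list all its tests as $(a^1,b^1),(a^2,b^2),\dots$ with each box beyond the earlier ones. By (2), we have $a^k\not\le b^l$ whenever $k\ge l$. Define
$$F_j(x)=\max_k\big(k-L\|(a^k-x)_+\|_\infty\big).$$
This function is monotone and piecewise linear. For large $L$, it satisfies $F_j(a^l)\ge l$ and $F_j(b^l)\le l-1$ for every $l$. Thus $F_j$ detects all tests of class $j$.

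*Step 4: Counting colors.* Suppose that $F$ is in the $L^1$ closure of $\mathcal H_{n,m}(\mathcal C_d)$. By Proposition 1, there is a member of this space whose $j$th output detects all tests of class $j$, for every $j$. Lemma 4 gives a sequence of colorings from the coloring by labels to the coloring by classes.

Call a group *rainbow* if its $\nu$ tests have distinct colors. All groups are rainbow at the start, and none is at the end. Take the last coloring with a rainbow group $\Gamma$. The next step changes only one test, which must belong to $\Gamma$. So in the present coloring every other group has two tests of the same color.

Let $\Gamma$ lie in $Q_r(t,j)$, and descend the tree $(r+1,j)$. In its first group, choose two boxes $B_1,B_1'$ with a common color $\gamma_1$. Among the children of $B_1$, choose $B_2,B_2'$ with a common color $\gamma_2$. Continue until $\gamma_{m-1}$ is chosen.

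Let $B$ be a box of $\Gamma$, or one of $B_1,\dots,B_{k-1}$. Both $B_k$ and $B_k'$ meet $B$, by (B2) in the first case and by Step 1 in the second. At least one of them has a label different from that of $B$. Hence $\gamma_k$ differs from the color of $B$.

The colors $\gamma_1,\dots,\gamma_{m-1}$ and the $\nu$ colors of $\Gamma$ are therefore all distinct. It follows that $d\ge\nu+m-1=n+m-2$, a contradiction. ∎

### F. Proof of Theorem 4

Put $s=n+m$, and choose a prime $q$ with $s^{1/3}\le q\le2s^{1/3}$. We use the generalized quadrangle of order $(q,q)$ [16]. It has $(q+1)(q^2+1)$ points and equally many lines, and its incidence graph is $(q+1)$-regular. Two lines share at most one point, and there are no triangles. The second singular value of its incidence matrix is $\sqrt{2q}$. By the expander mixing lemma [17], the number of incidences between a set $U$ of points and a set $V$ of lines satisfies
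$$e(U,V)\ge\frac{|U||V|}{q^2+1}-\sqrt{2q|U||V|}. \tag{3}$$

Identify the inputs with $n$ points and the outputs with $m$ lines. Arrange as many as possible of the chosen points on line $j$ in a square array. Its side is at most $\sqrt{q+1}$, and at most $2\sqrt{q+1}$ of these points are left out. Define
$$F_j(x)=\max_{R\text{ a row of array }j}\ \min_{i\in R}x_i ,$$
with $F_j=0$ if the array is empty.

A *cell* is a pair $(R,C)$ of a row and a column of one array. Its *label* is their common entry. We regard it as the test $(a_R,b_C)=(\mathbf 1_R,\mathbf 1-\mathbf 1_C)$, as in the Karchmer–Wigderson game [15]. The output $F_j$ detects all cells of array $j$, and the input $x_i$ detects exactly the cells with label $i$.

**Lemma 6.** Suppose that a monotone function detects cells in at least two arrays. Then there are an index $i$, a row $R^*$ and a column $C^*$ such that every detected cell has label $i$, row $R^*$ or column $C^*$.

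This is proved in the Appendix. The next lemma uses the classical summability argument of threshold logic.

**Lemma 7.** Let $z=\sigma(\sum_lW_ly_l+b)$, with $W_l\ge0$ and $\sigma$ nondecreasing. Suppose that each $y_l$ detects at most one cell of a given subarray. Then the cells of that subarray detected by $z$ are covered by one row and one column.

*Proof.* Within the subarray, let $R^*$ maximize $z(a_R)$ and let $C^*$ minimize $z(b_C)$. If $z$ detects $(R,C)$ with $R\ne R^*$ and $C\ne C^*$, then it detects all four cells of $\{R,R^*\}\times\{C,C^*\}$. So does $\sum_lW_ly_l$.

Each $y_l$ misses both cells on one of the two diagonals of this rectangle. Hence
$$y_l(a_R)+y_l(a_{R^*})\le y_l(b_C)+y_l(b_{C^*}).$$
Summing with the weights $W_l$ gives a contradiction. ∎

Suppose now that networks of width at most $w\le s-2u$ approximate $F$ in $L^1$. By Proposition 1, one of them has a $j$th output that detects all cells of array $j$, for every $j$. Let it have $D$ hidden layers. By monotonicity, every cell is detected by some neuron in every layer.

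Ignore hidden neurons that detect no cell. Call a hidden neuron *local* if its detected cells lie in one array. To every other hidden neuron, Lemma 6 assigns a *center* $i$ and two *marks* $R^*,C^*$. Give the input $x_i$ the center $i$ and no marks.

Let $I_\ell$ be the set of centers in layer $\ell$, and let $J_\ell$ be the set of arrays with a local neuron in that layer. Then $J_0=\varnothing$, and $|I_\ell|+|J_\ell|\le w$ for $1\le\ell\le D$. Set $I_{D+1}=\varnothing$.

Fix $0\le\ell\le D$. Let $U$ be the inputs outside $I_{\ell+1}$, and let $V$ be the outputs outside $J_\ell$. We claim that the cells with label in $U$ and array in $V$ are covered by at most $4s$ rows and columns.

First delete the at most $2s$ marks of layer $\ell$. In what remains of an array in $V$, each neuron of layer $\ell$ detects at most one cell. Next account for the neurons of layer $\ell+1$:

- A neuron with a center detects cells with label in $U$ only on its two marks.
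- A neuron local to an array in $V$ contributes at most one row and one column, by Lemma 7.
- If $\ell=D$, apply Lemma 7 to output $j$ on array $j$, for each $j\in V$.

This proves the claim. Adding the incidences left out of the arrays gives $e(U,V)\le6s\sqrt{q+1}$. Since $\sqrt{|U||V|}\le s/2$, inequality (3) yields
$$|U||V|\le7s(q^2+1)\sqrt{q+1}\le11\,s\,q^{5/2}<u^2 .$$
Consequently, for every $0\le\ell\le D$,
$$|I_{\ell+1}|>n-u\quad\text{or}\quad|J_\ell|>m-u. \tag{4}$$

For $\ell=D$ the second alternative holds. Let $\ell$ be the first index with $|J_\ell|>m-u$. Then $\ell\ge1$, and (4) at $\ell-1$ gives $|I_\ell|>n-u$. Thus $w>s-2u$, a contradiction. ∎

## IV. Discussion

### A. The finite families of Duan and Cai

Since $\mathcal F_2^*\subset\mathcal C_d$, its forward flows cannot approximate a nonmonotone diffeomorphism. Corollary 2 of [1] must therefore be read with signed controls, as in Corollary 3 there. Theorems 1–3 describe what happens when the couplings between coordinates keep their sign.

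### B. The nature of the obstruction

The obstruction in Theorem 2 persists among maps isotopic to the identity through monotone diffeomorphisms. Indeed, for $0\le t\le1$, the matrix $(1-t)I+tP$ is nonnegative and has determinant $(1-t)^3+t^3>0$. A cooperative flow satisfies the stronger condition that the map from each time to every later time is monotone.

Lemma 4 uses only this condition and continuity in time. The lower bound of Theorem 3 thus applies to every continuous order-preserving evolution. Theorem 4 also allows arbitrary nonnegative linear maps before and after the flow.

### C. The remaining gap

The value $n+m-1$ is exact when $n=1$ or $m\le2$. For $n=1$ or $m=1$, it equals $\max(n,m)$. For $m=2$ and $n\ge2$, take $\nu=n$, use planar boxes, and omit the last column of the table in Step 2. Let class 1 consist of $n$ disjoint vertical strips and class 2 of $n$ disjoint horizontal strips crossing them, each class labeled $1,\dots,n$. The argument of Step 4 gives $d\ge n+1$.

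For general $n,m$, we have not decided between $n+m-2$ and $n+m-1$. We also do not know whether the loss in Theorem 4 can be reduced to a constant.

## V. Conclusion

Finitely many cooperative affine fields and $\pm\mathrm{ReLU}$ approximate all cooperative dynamics. The cost of preserving order appears in the state dimension. A universal monotone system needs $n+m$ coordinates, less at most two, whatever its nonlinearities, running time or $L^p$ norm. For maps of $\mathbb R^n$, this is about twice what an unconstrained system needs in $L^p$.

## Appendix

### A. Proof of Lemma 5

It suffices to construct the boxes in $\mathbb R^3$ and then rescale. Put
$$\mu=m+1,\qquad \lambda_j=\mu+j+\tfrac12,\qquad T_t=[\mu+t,\mu+t+\tfrac12].$$
Let $\rho(x,y,z)=(-z,x,y)$, so that $\rho^6$ is the identity. Define $Q_r(t,j)=\rho^rQ_0(t,j)$ as follows.

| $r$ | $Q_r(t,j)$ | axis |
|---|---|---|
| 0 | $[-t,\lambda_j]\times[-2\mu,-j]\times(-T_t)$ | 3 |
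| 1 | $T_t\times[-t,\lambda_j]\times[-2\mu,-j]$ | 1 |
| 2 | $[j,2\mu]\times T_t\times[-t,\lambda_j]$ | 2 |
| 3 | $[-\lambda_j,t]\times[j,2\mu]\times T_t$ | 3 |
| 4 | $(-T_t)\times[-\lambda_j,t]\times[j,2\mu]$ | 1 |
| 5 | $[-2\mu,-j]\times(-T_t)\times[-\lambda_j,t]$ | 2 |

By symmetry, (B1) and (B2) need only be checked for $r=0$. For (B1), the first two sides contain $-t$ and $-2\mu$ respectively, and the third does not depend on $j$.

For (B2), compare $Q_0(t,j)$ with $Q_1(j,j')$. In the first coordinate, $T_j\subset[-t,\lambda_j]$. In the second, both sides contain $-j$. In the third, $-T_t\subset[-2\mu,-j']$. Hence all their slices meet.

For (B3), fix $j$. Let $K_r$ be the set of boxes $Q_r(t,j)$, sorted increasingly along their axis. Let $K_r^<$ and $K_r^>$ be its parts with $t<j$ and $t>j$. Use the order
$$K_0^>,\quad K_5,\quad K_0^<,\quad K_4,\quad K_1,\quad K_3^<,\quad K_2,\quad K_3^> .$$
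Two boxes of one $K_r$ are separated correctly along their axis. For the nine pairs of nonconsecutive indices, the later box lies strictly to the right in these coordinates:

- coordinate 3 for $(0,2),(0,3),(0,4),(1,3)$;
- coordinate 2 for $(5,1),(5,2),(5,3)$;
- coordinate 1 for $(4,1),(4,2)$.

For a consecutive pair $(r,r+1)$, let $t$ be the parameter of the box in $K_{r+1}$. If $t>j$, then $T_t$ lies strictly to the right of $\lambda_j$. The following table gives a coordinate in which the later of the two boxes lies strictly to the right.

| | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,0)$ |
|---|---|---|---|---|---|---|
| $t>j$ | 1 | 2 | 3 | 1 | 2 | 3 |
| $t<j$ | 2 | 3 | 1 | 2 | 3 | 1 |

This covers all pairs. ∎

### B. Proof of Lemma 6

Let $y$ be the function. For any row and column, possibly in different arrays, $y(a_R)>y(b_C)$ implies $R\cap C\ne\varnothing$.

Among the rows and columns of detected cells, let $R^*$ maximize $y(a_R)$ and let $C^*$ minimize $y(b_C)$. Let $j_1$ and $j_2$ be their arrays. Every detected cell $(R,C)$ satisfies
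$$R\cap C^*\ne\varnothing,\qquad R^*\cap C\ne\varnothing .$$
In particular, $R^*$ and $C^*$ meet, necessarily in a single point $i$. Let $(R,C)$ be a detected cell of array $j$.

*Case 1: $j\notin\{j_1,j_2\}$.* Take $i_1\in R^*\cap C$ and $i_2\in R\cap C^*$. If $i_1\neq i_2$, then either two distinct lines among $j,j_1,j_2$ share two points, or the three lines form a triangle. Hence $i_1=i_2=i$, and the cell has label $i$.

*Case 2: $j=j_1\ne j_2$ or $j=j_2\ne j_1$.* The lines $j_1,j_2$ meet only in $i$. In the first situation $i\in R$, so $R=R^*$. In the second, $C=C^*$.

*Case 3: $j=j_1=j_2$.* By hypothesis, $y$ detects a cell $(R',C')$ in another array $j'$. This cell has label $i$ by Case 1, so the lines $j,j'$ meet only in $i$. The two detected cells do not conflict, so $R\cap C'$ or $R'\cap C$ is nonempty. Thus $i\in R$ or $i\in C$, which gives $R=R^*$ or $C=C^*$. ∎
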